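# Continuity of Differential Entropy Uniformly over Linear Maps of Independent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent real random variables with densities bounded by $m$ and $\alpha$th absolute moments bounded by $v$. Perturb every law within this class by at most $\delta$ in total variation. We show that the differential entropy per dimension of a full-rank linear image is continuous, uniformly in the matrix and its size, if and only if $\alpha>2$. In that case the optimal modulus of continuity has order $\delta^{1-2/\alpha}$, and we find its exact leading constant as $\delta\to0$. To leading order, the worst case is a long sum of identically distributed variables.

## I. Introduction

The differential entropy of a random vector with density $p$ is $h(p)=-\int p\log p$. Ghourchian, Gohari and Amini [1] studied it on the class $(\alpha,v,m)$–$\mathcal{AC}^n$ of densities with a given bound on the supremum and on the $\alpha$th moment. They proved that it is finite there, with a modulus of continuity $O(\delta\log(1/\delta))$ in total variation. They also remarked that linear combinations of independent members again belong to such a class.

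These two facts suggest a question. If *every* coordinate of a vector $\mathbf X\in\mathbb R^N$ with independent coordinates is perturbed by $\delta$, how much can $h(\mathbf{AX})$ change, where $\mathbf A$ is a $k\times N$ matrix? Equivalently, how sensitive is the information rate of a linear channel to the laws of its inputs? The natural goal is a bound proportional to the output dimension $k$, and free of $N$ and $\mathbf A$.

We first outline what is known. The convergence criteria of [2], [3] concern densities that approach each other in a fixed dimension. The moduli in [1], and the sharp discrete moduli in [4], require the two laws under comparison to be close. Here the laws of the two images may be almost mutually singular once $N$ is large. Replacing one coordinate at a time, as Leung and Smith [5] do for parallel channels, gives a bound proportional to $N$.

Polyanskiy and Wu [6] obtain the right dependence on dimension for regular densities, such as those containing Gaussian noise. Suppose that $\alpha>2$, that $\mathbf A$ has orthonormal rows, and that Gaussian noise is added to the image. Then [6, Corollary 4], applied with maximal couplings, gives a bound of order $k\delta^{1/2-1/\alpha}$, whose constant diverges as the noise vanishes. Finally, the entropic central limit theorem [7], the Zamir–Feder inequality [8], and its refinement under a spectral gap [9] compare a linear image with a Gaussian vector, rather than with another linear image.

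In this paper we show that for $\alpha>2$ the largest possible change per output dimension is asymptotic to an explicit multiple of $\delta^{1-2/\alpha}$. This exponent is twice the one just mentioned, and it requires neither added noise nor smoothness. For $\alpha\le2$, uniform continuity fails. To our knowledge, even the qualitative statement for $\alpha>2$ is new.

Section II fixes the notation, and Section III states the result. The proof occupies Section IV, with five lemmas deferred to the appendix.

## II. Definitions and Notations

Logarithms are natural. We write $I$ for mutual information, $D(\cdot\|\cdot)$ for relative entropy, $h_b$ for binary entropy, and $J(w)=\int w'^2/w$ for Fisher information. As in [1], total variation means $\|p-q\|_1$. The translate $z(\cdot-y)$ of a density $z$ is denoted by $z_y$.

**Definition 1** ([1]). Given $\alpha,v,m>0$, let $\mathcal P$ be the class of real random variables $X$ having a density with $\operatorname{ess\,sup}p_X<m$ and $\mathbb E|X|^\alpha<v$.

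Put
$$v_0=\frac{(2m)^{-\alpha}}{\alpha+1},\qquad \sigma^2=\frac1{12m^2}.$$
Among functions $0\le g\le m$ of a given integral, absolute moments are minimized by $m$ times the indicator of a centered interval. Hence
$$\int|x|^\alpha g\ \ge\ v_0\Big(\int g\Big)^{\alpha+1},\tag{1}$$
and every density bounded by $m$ has variance at least $\sigma^2$. The class $\mathcal P$ is nonempty exactly when $v>v_0$, which we assume. The letter $C$ denotes positive constants depending only on $(\alpha,v,m)$.

**Definition 2** (Uniform modulus). For $\delta>0$, let
$$\Omega(\delta)=\sup\frac1k\,\big|h(\mathbf{AX})-h(\mathbf{AY})\big|.$$
The supremum is over all $k\le N$, all real $k\times N$ matrices $\mathbf A$ of rank $k$, and all $\mathbf X,\mathbf Y$, each with independent coordinates in $\mathcal P$, such that $\|p_{X_i}-p_{Y_i}\|_1\le\delta$ for every $i$.

**Definition 3** (Perturbation variable). Let $\|p_X-p_Y\|_1=2\varepsilon'$ with $0<\varepsilon'<1$. Let $X_c,X_e,Y_e$ be independent, with respective densities
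$$\frac{\min(p_X,p_Y)}{1-\varepsilon'},\qquad\frac{(p_X-p_Y)_+}{\varepsilon'},\qquad\frac{(p_Y-p_X)_+}{\varepsilon'}.$$
We realize $Y$ jointly with its *perturbation variable* $T$ by setting $(Y,T)=(Y_e,Y_e)$ with probability $\varepsilon'$, and $(Y,T)=(X_c,*)$ otherwise.

We use the following published results.

* **(F1)** [1] On any family of densities on $\mathbb R^k$ with uniformly bounded suprema and $\alpha$th moments, $h$ is finite and continuous in total variation. In particular, the entropies in Definition 2 are finite.
* **(F2)** [7] For i.i.d. variables of finite variance and finite entropy, $h(N^{-1/2}\sum_{i\le N}X_i)\to\frac12\log(2\pi e\operatorname{Var}X_1)$.
* **(F3)** [8] If $\mathbf X$ has independent coordinates of finite entropy and $\mathbf A$ has full row rank, then $h(\mathbf{AX})\ge h(\mathbf A\tilde{\mathbf X})$. Here the $\tilde X_i$ are independent Gaussians with $h(\tilde X_i)=h(X_i)$.
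* **(F4)** [10] $1/J(w_1*w_2)\ge1/J(w_1)+1/J(w_2)$.

We also use the Margulis–Russo identity. If a random set $S$ contains each element of a finite set independently with probability $s$, then for any set function $\Phi$,
$$\frac{d}{ds}\mathbb E\,\Phi(S)=\sum_i\mathbb E\big[\Phi(S\cup i)-\Phi(S\setminus i)\big].\tag{2}$$

## III. Main Result

**Theorem 1.** *If $\alpha>2$, then as $\delta\to0$,*
$$\Omega(\delta)=6m^2(v-v_0)^{2/\alpha}\Big(\frac\delta2\Big)^{1-2/\alpha}\left(1+O\Big(\frac1{\log(1/\delta)}\Big)\right),\tag{3}$$
*where the implied constant depends only on $(\alpha,v,m)$. If $\alpha=2$, then for every $\delta>0$,*
$$0<\tfrac12\log(12m^2v)\le\Omega(\delta)\le\tfrac12\log(2\pi e\,m^2v).\tag{4}$$
*If $\alpha<2$, then $\Omega(\delta)=\infty$ for every $\delta>0$. All the lower bounds hold already for i.i.d. coordinates and $\mathbf A=(1,\dots,1)$.*

The bounds in (4) differ by less than $0.18$ nats. We do not determine the exact value in that case.

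**Remark 1.** Consider a channel $\mathbf{MX}+\mathbf Z$ with $k$ outputs, where all coordinates of $\mathbf X$ and $\mathbf Z$ are independent and in $\mathcal P$. Taking $\mathbf A=[\mathbf M\ \ \mathbf I_k]$ shows that perturbing each input law by $\delta$ within $\mathcal P$ changes $I(\mathbf X;\mathbf{MX}+\mathbf Z)$ by at most $k\,\Omega(\delta)$. This holds for any number of inputs and at any signal-to-noise ratio.

One might try to prove (3) by bounding the effect of each coordinate in proportion to its share of the variance. The next example shows that this is impossible for rough densities.

**Example 1.** Let $m>1$ and $v>4^\alpha$. Take $X_1$ uniform on $\bigcup_{j=0}^{n-1}[4j/n,(4j+1)/n]$, $X_2$ uniform on $[0,1]$, and $Y_2=X_2+2B$ with $B\sim\mathrm{Bernoulli}(\varepsilon)$. The variable $nX_1+X_2$ and its translate by $2$ have essentially disjoint supports. Hence
$$h(X_1+Y_2/n)-h(X_1+X_2/n)=h_b(\varepsilon)$$
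for every $n$, although the second summand has variance $O(n^{-2})$.

The proof instead measures a coordinate by the information that a random subsample of the sum carries about it. These informations bound the effect of a perturbation (Lemma 4). On average over the sampling rate, their total is controlled by $k$ (Lemma 5).

## IV. Proof of the Main Result

Throughout, let
$$\varepsilon=\delta/2,\qquad L=\log(1/\varepsilon),\qquad\Delta=(v-v_0)^{2/\alpha}\varepsilon^{1-2/\alpha}.$$
The main term of (3) equals $\Delta/(2\sigma^2)$.

### A. Proof of the lower bounds and of (4)

For small $\varepsilon$, put $t_\varepsilon=((v-v_0)/\varepsilon)^{1/\alpha}-1/(2m)$, and fix $0<t<t_\varepsilon$. Let $X$ be uniform on $[-b,b]$, and let $Y=X+tB$ with an independent $B\sim\mathrm{Bernoulli}(\varepsilon)$. Then $\|p_X-p_Y\|_1\le\delta$ and
$$\mathbb E|Y|^\alpha\le\frac{b^\alpha}{\alpha+1}+\varepsilon(t+b)^\alpha.$$
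Thus $X,Y\in\mathcal P$ when $b$ is slightly larger than $1/(2m)$. By (F2), $\Omega(\delta)\ge\frac12\log(\operatorname{Var}Y/\operatorname{Var}X)$. Letting $b\downarrow1/(2m)$ and then $t\uparrow t_\varepsilon$ gives
$$\Omega(\delta)\ge\tfrac12\log\big(1+12m^2\varepsilon(1-\varepsilon)t_\varepsilon^2\big).$$
Since $\varepsilon t_\varepsilon^2=\Delta(1+O(\varepsilon^{1/\alpha}))$, this proves the lower bound in (3). For $\alpha\le2$, use that $\Omega$ is nondecreasing and let $\varepsilon\to0$. The limit is $\frac12\log(12m^2v)$ if $\alpha=2$, and infinite if $\alpha<2$.

For the upper bound in (4), we may assume $\mathbf{AA}^{\mathsf T}=\mathbf I_k$, because an invertible map does not change entropy differences. Every member of $\mathcal P$ has entropy at least $-\log m$. By (F3) and the Gaussian maximum entropy bound, both entropies lie between $-k\log m$ and $\frac k2\log(2\pi ev)$.

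### B. Proof of (3): The upper bound

From now on, including the appendix, $\alpha>2$ and $\varepsilon$ is sufficiently small in terms of $(\alpha,v,m)$. Set
$$\theta_1=\varepsilon^{1/(2\alpha)},\qquad\theta_2=\varepsilon^{1/(4\alpha)}.$$
Let $\mathbf a_1,\dots,\mathbf a_N$ be the columns of $\mathbf A$. Take $\mathbf X$, $\mathbf Y$ and a standard Gaussian vector $\mathbf G\in\mathbb R^k$ independent.

*Step 1: Interpolation.* Fix $\zeta>0$. For $E\subseteq\{1,\dots,N\}$, define
$$\Phi(E)=h\Big(\sum_{j\in E}\mathbf a_jY_j+\sum_{j\notin E}\mathbf a_jX_j+\sqrt{\zeta/\theta_1}\,\mathbf G\Big)$$
and $D_i=\Phi(E\cup i)-\Phi(E\setminus i)$. We shall prove that, for every $E$ and $\zeta$,
$$\sum_iD_i\le\Big(1+\frac CL\Big)\frac{k\Delta}{2\sigma^2}.\tag{5}$$
Integrating (2) over $s\in[0,1]$ gives the same bound for $\Phi(\{1,\dots,N\})-\Phi(\emptyset)$. As $\zeta\to0$, this difference tends to $h(\mathbf{AY})-h(\mathbf{AX})$ by (F1). Exchanging $\mathbf X$ and $\mathbf Y$ then gives (3).

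So fix $E$. Put $U_j=Y_j$ for $j\in E$ and $U_j=X_j$ otherwise, and define
$$H(S)=h\Big(\sum_{j\in S}\mathbf a_jU_j+\sqrt\zeta\,\mathbf G\Big),\qquad f_i(S)=H(S\cup i)-H(S\setminus i).\tag{6}$$
Then $f_i(S)$ is the mutual information between $U_i$ and $\sum_{j\in S\cup i}\mathbf a_jU_j+\sqrt\zeta\,\mathbf G$. It is therefore nonnegative and nonincreasing in $S$.

In the next two steps, fix $i$ and write $\mathbf a,X,Y$ for $\mathbf a_i,X_i,Y_i$. Then
$$D_i=h(\mathbf W+\mathbf aY)-h(\mathbf W+\mathbf aX),\qquad\mathbf W=\sum_{j\ne i}\mathbf a_jU_j+\sqrt{\zeta/\theta_1}\,\mathbf G.$$
We use Definition 3 and assume $\mathbf a\neq0$ and $0<\varepsilon'\le\varepsilon$, since otherwise $D_i=0$.

*Step 2: A crude bound.* The usual upper and lower bounds on the entropy of a mixture give
$$D_i\le h_b(\varepsilon')+\varepsilon'\big[h(\mathbf W+\mathbf aY_e)-h(\mathbf W+\mathbf aX_e)\big].$$
Adding $\mathbf aX_e$ inside the first entropy can only increase it. So the bracket is at most
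$$I(Y_e;\mathbf W+\mathbf aX_e+\mathbf aY_e)\le h(X_e+Y_e)-h(X_e)\le\tfrac12\log\frac C{\varepsilon'}+\log\frac m{\varepsilon'}.$$
Consequently,
$$D_i\le C\varepsilon L.\tag{7}$$

*Step 3: A bound through subsamples.* We have
$$h(\mathbf W+\mathbf aY)=I(T;\mathbf W+\mathbf aY)+(1-\varepsilon')h(\mathbf W+\mathbf aX_c)+\varepsilon'h(\mathbf W).$$
By concavity, the last two terms sum to at most $h(\mathbf W+\mathbf aX)$. Thus $D_i\le I(T;\mathbf W+\mathbf aY)$.

For $\theta\in[\theta_1,\theta_2]$, let $R=2\lfloor1/(2\theta)\rfloor$, so that $L^{12}\le R\le1/\theta_1$. Let $S^1,\dots,S^R$ be disjoint sets of indices. Splitting the Gaussian term, write $\mathbf W$ as an independent sum $\mathbf W_0+\dots+\mathbf W_R$, where
$$\mathbf W_r=\sum_{j\in S^r\setminus i}\mathbf a_jU_j+\sqrt\zeta\,\mathbf G_r\qquad(1\le r\le R).$$
Decompose $\mathbf W_r=Z_r\mathbf a+\mathbf W_r^\perp$ with $\mathbf W_r^\perp$ orthogonal to $\mathbf a$. Revealing the orthogonal parts gives
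$$D_i\le I\Big(T;Y+\sum_{r=1}^RZ_r\,\Big|\,\mathbf W_1^\perp,\dots,\mathbf W_R^\perp\Big),$$
while $f_i(S^r)=I(U_i;U_i+Z_r\mid\mathbf W_r^\perp)$. Under this conditioning the $Z_r$ are independent and have densities. Applying Lemma 4 conditionally and averaging, we get
$$D_i\le\frac\kappa{R^2}\sum_{r=1}^Rf_i(S^r),\qquad\kappa=\Big(1+\frac CL\Big)\frac\Delta{\sigma^2}.$$
Now $\kappa\theta_1/R^2\ge\kappa\theta_1^3\ge\varepsilon^{1-1/(2\alpha)}/C$, which exceeds the bound in (7). We may therefore truncate each term:
$$D_i\le\frac\kappa{R^2}\sum_{r=1}^R\min\{\theta_1,f_i(S^r)\}.\tag{8}$$

*Step 4: Summation.* Let $t_1,\dots,t_N$ be independent and uniform on $[0,1]$, and put $S_\theta=\{j:t_j\le\theta\}$. The sets $S^r=S_{r\theta}\setminus S_{(r-1)\theta}$ are disjoint, and each has the law of $S_\theta$. Averaging (8) and using $R\theta\ge1-2\theta_2$ yields
$$\frac{D_i}\theta\le\frac\kappa{1-2\theta_2}\,\mathbb E\min\{\theta_1,f_i(S_\theta)\}.$$
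Sum over $i$ and integrate over $[\theta_1,\theta_2]$. By Lemma 5,
$$\log\frac{\theta_2}{\theta_1}\,\sum_iD_i\le\frac\kappa{1-2\theta_2}\Big(\frac k2\log\frac{\theta_2}{\theta_1}+Ck\Big).$$
Since $\log(\theta_2/\theta_1)=L/(4\alpha)$, this is (5). ∎

## Appendix

In Lemmas 1–4, $U\in\mathcal P$ is fixed and variables that are added together are independent. The noises $Z,Z_1,Z_2,\dots$ are arbitrary real variables with densities. We write $F_Z(U)=I(U;U+Z)$ and assume these quantities are finite, since otherwise the bounds are trivial. If $U'$ is $U$ conditioned on $|U|\le b$, concavity in the input law and Markov's inequality give
$$F_Z(U)\ge(1-vb^{-\alpha})F_Z(U').\tag{9}$$
For $Z$ with density $z$, and with $\beta=1-L^{-3}$, define
$$d_Z(y)=\|\sqrt{z_y}-\sqrt z\|_2,\qquad\mathcal H_Z(y)=\frac{1-\int z_y^\beta z^{1-\beta}}{\beta(1-\beta)}.$$
The function $d_Z$ is even and subadditive. Also $\mathcal H_Z(y)\le2L^3$, and $\mathcal H_Z(y)=\int z\,\varphi(z_y/z)$, where
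$$\varphi(u)=\frac{\beta u+1-\beta-u^\beta}{\beta(1-\beta)},\qquad\varphi(1)=\varphi'(1)=0,\qquad\varphi''(u)=u^{\beta-2}.$$
Integrands of this form are defined by continuity where $z=0$.

**Lemma 1.** *For every $y$, $d_Z(y)^2\le C(1+y^2)F_Z(U)$. If $V$ takes values in an interval of length one, then $F_Z(V)\le CF_Z(U)$.*

*Proof.* Let $f=F_Z(U)$ and $b=(2v)^{1/\alpha}$. Then $U'$ has a density $u\le2m$, and $F_Z(U')\le2f$ by (9). Put $\bar z=u*z$ and $\rho(t)=\|\sqrt{z_t}-\sqrt{\bar z}\|_2$. Since $\rho(t)^2\le D(z_t\|\bar z)$, we have $\mathbb E\rho(U')^2\le2f$. Hence the set
$$K=\{t\in[-b,b]:\rho(t)\le2\sqrt f\}$$
has probability at least $1/2$ under $u$, and so has length at least $1/(4m)$.

Let $n=\lceil4m(2b+1)\rceil$ and $|y|\le1$. The $n+1$ sets $K+ly/n!$, $0\le l\le n$, lie in an interval of length $2b+1$, so two of them meet. Thus $ly/n!\in K-K$ for some $1\le l\le n$, and $d_Z(ly/n!)\le4\sqrt f$. Since $l$ divides $n!$, subadditivity gives $d_Z(y)\le4\,n!\sqrt f$. Using subadditivity again proves the first claim for all $y$.

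For the second claim, assume $V\in[0,1]$. Let $g$ be the convolution of $z$ with the uniform density on $[-b,b+1]$. By the chain rule,
$$F_Z(V)\le I(V,U';V+U'+Z)=F_Z(U')+I(V;V+U'+Z)\le2f+\sup_{0\le s\le1}D(\bar z_s\|g).$$
We have $\bar z_s\le2m(2b+1)g$. Bounding $D$ by the $\chi^2$-divergence, and then using joint convexity,
$$D(\bar z_s\|g)\le C\|\sqrt{\bar z_s}-\sqrt g\|_2^2\le C\sup_{|y|\le2b+1}d_Z(y)^2\le Cf.\qquad∎$$

**Lemma 2.** *There is a symmetric variable $V$ with $\mathbb EV^2\le CL^3$ such that, for every $Z$, the density $w$ of $Z+V$ is smooth and positive, $w'/w$ is bounded, and*
$$J(w)\le\Big(1+\frac CL\Big)\frac{2F_Z(U)}{\sigma^2}.$$

*Proof.* Now take $b=(vL)^{1/\alpha}$. The density of $U'$ is at most $m/(1-1/L)$, so its variance satisfies $s^2\ge(1-1/L)^2\sigma^2$. Let $U^*$ have the zero-bias density [11]
$$t\mapsto s^{-2}\,\mathbb E\big[(U'-\mathbb EU')\mathbf 1_{U'>t}\big].$$
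It is supported in $[-b,b]$. By Fubini's theorem, $\operatorname{Cov}(U',\phi(U'))=s^2\,\mathbb E\phi'(U^*)$ for smooth $\phi$.

Let $V_0$ have density proportional to $1/\cosh(x/(bL))$. Denote the densities of $Z+V_0$ and $Z+V_0+U^*$ by $g$ and $\tilde g$. Then $|g'|\le g/(bL)$, so $g(x-t)\le e^{2/L}\tilde g(x)$ for $|t|\le b$.

Fix $x$ and put $Q=g(x-U')$. The identity $(q\log q)''=1/q$ and the Cauchy–Schwarz inequality give
$$\mathbb E[Q\log Q]-\mathbb EQ\log\mathbb EQ\ \ge\ \frac{\operatorname{Var}Q}{2e^{2/L}\tilde g(x)}\ \ge\ \frac{\operatorname{Cov}(U',Q)^2}{2e^{2/L}s^2\tilde g(x)}=\frac{s^2\,\tilde g'(x)^2}{2e^{2/L}\tilde g(x)}.$$
The integral of the left side over $x$ is $F_{Z+V_0}(U')\le F_Z(U')$. With (9), this proves the required bound for $J(\tilde g)$.

Finally, let $V$ be the difference of two independent copies of $V_0+U^*$. Further convolution does not increase $J$, and $\mathbb EV^2\le Cb^2L^2\le CL^3$. ∎

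**Lemma 3.** *Let $R\ge L^{12}$ be even, $Z=Z_1+\dots+Z_R$, and $f=\sum_rF_{Z_r}(U)$. Then, for every $y$,*
$$\mathcal H_Z(y)\le\Big(1+\frac CL\Big)\frac{y^2f}{\sigma^2R^2}+CL^6f.$$

*Proof.* We first treat one pair. With $F=F_{Z_1}(U)+F_{Z_2}(U)$, we claim that
$$\mathcal H_{Z_1+Z_2}(y)\le\Big(1+\frac CL\Big)\frac{y^2F}{4\sigma^2}+CL^3|y|^3F^{3/2}+CL^6F.\tag{10}$$

For $s,t\ge0$,
$$t\,\varphi(s/t)\le\Psi(s,t):=\frac{(s-t)^2}{s+t}+CL^3\frac{|s-t|^3}{(s+t)^2}.$$
For $1/3\le s/t\le3$ this follows from Taylor's formula. Otherwise $|s-t|\ge(s+t)/2$, and the left side is at most $2L^3(s+t)$. The function $\Psi$ is homogeneous of degree one, and its partial derivatives are bounded by $CL^3$.

Let $p,q$ be the densities of $Z_1,Z_2$, and put $g=p*q$. Let $w_1,w_2$ be their smoothed versions from Lemma 2, and put $w=w_1*w_2$. Then $w=\mathbb E\,g_{\bar V}$, where $\bar V$ is symmetric and $\mathbb E\bar V^2\le CL^3$. Observe that
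$$2g-g_t-g_{-t}=(p-p_t)*(q-q_{-t}),\qquad\|p-p_t\|_1\le2d_{Z_1}(t),$$
and similarly for $q$. Lemma 1 therefore gives
$$\|g-w\|_1\le2\,\mathbb E\big[d_{Z_1}(\bar V)d_{Z_2}(\bar V)\big]\le CL^3F.$$
It follows that
$$\mathcal H_{Z_1+Z_2}(y)\le\int\Psi(w_y,w)+CL^6F.$$

We bound the two terms of $\Psi$ using $\|\phi_y-\phi\|_r\le|y|\,\|\phi'\|_r$:
$$\int\frac{(w_y-w)^2}{w_y+w}\le2\|w_y^{1/2}-w^{1/2}\|_2^2\le\frac{y^2J(w)}2,$$
$$\int\frac{|w_y-w|^3}{(w_y+w)^2}\le27\|w_y^{1/3}-w^{1/3}\|_3^3\le|y|^3\int\frac{|w'|^3}{w^2}.$$
By (F4) and Lemma 2,
$$J(w)\le\frac{J(w_1)+J(w_2)}4\le\Big(1+\frac CL\Big)\frac F{2\sigma^2}.$$
As in [12], Cauchy–Schwarz applied to $w''=w_1'*w_2'$ gives $\int w''^2/w\le J(w_1)J(w_2)$. The function $|w'|w'/w$ vanishes at infinity, because $w'/w$ is bounded and $w\to0$. Integrating its derivative, we obtain
$$\int\frac{|w'|^3}{w^2}=2\int\frac{|w'|\,w''}w\le2\sqrt{J(w)J(w_1)J(w_2)}\le CF^{3/2}.$$
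This proves (10).

Now put $x=y^2f/(\sigma^2R^2)$. If $x\ge2L^3$, the lemma follows from $\mathcal H_Z\le2L^3$, so assume $x<2L^3$. Group the summands into $R/2$ pairs, and keep the pairs whose value of $F$ is at most $2Lf/R$. Their number $n$ is at least $(1-1/L)R/2$.

Shifting each kept pair by $y/n$ shifts $Z$ by $y$. The divergence $\mathcal H$ satisfies data processing. It is also subadditive over products, since $1-\prod x_l\le\sum(1-x_l)$ for $x_l\in[0,1]$. Summing (10) over the kept pairs thus gives
$$\mathcal H_Z(y)\le\Big(1+\frac CL\Big)x+CL^3x^{3/2}\sqrt{L/R}+CL^6f.$$
As $x<2L^3$ and $R\ge L^{12}$, the middle term is at most $Cx/L$. ∎

The next lemma bounds the information carried by a rare symbol through a divergence, as in the theory of capacity per unit cost [13]. Relative entropy between translates may be infinite here, so we use a truncated version.

**Lemma 4.** *Let $X,Y\in\mathcal P$ satisfy $0<\|p_X-p_Y\|_1\le2\varepsilon$, and let $T$ be as in Definition 3. Let $R,Z,f$ be as in Lemma 3, with $R\le\varepsilon^{-1/(2\alpha)}$. Then*
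$$I(T;Y+Z)\le\Big(1+\frac CL\Big)\frac{\Delta f}{\sigma^2R^2}.$$

*Proof.* Put $\nu=(p_Y-p_X)_+$ and $\pi_j=\int_j^{j+1}\nu$ for $j\in\mathbb Z$, omitting indices with $\pi_j=0$. Let $\lambda_j=\log(1/\pi_j)\ge1$. Let $Y^{(j)}$ be $Y_e$ conditioned on $[j,j+1)$, and let $T'=\lfloor T\rfloor$, with $\lfloor*\rfloor=*$. Since $F_Z(U)\le f$, Lemma 1 gives
$$I(T;Y+Z)=I(T';Y+Z)+\sum_j\pi_jF_Z(Y^{(j)})\le I(T';Y+Z)+C\varepsilon f.\tag{11}$$

For $\lambda\ge1$, define
$$\psi_\lambda(u)=\sup_{\xi\le\lambda}\,(u\xi-e^\xi+1),\qquad\mathcal D_\lambda(p\|q)=\int q\,\psi_\lambda(p/q).$$
The function $\psi_\lambda$ equals $u\log u-u+1$ up to $u=e^\lambda$, and then continues linearly with slope $\lambda$. We have
$$\psi_\lambda\le e^{\lambda/L^3}\varphi,\qquad\psi_\lambda(u)\le9\lambda(\sqrt u-1)^2.\tag{12}$$
The first inequality follows by comparing second derivatives. For the second, use $\psi_\lambda(u)\le(u-1)^2$ when $u\le4$, and $\psi_\lambda(u)\le\lambda(u-1)$ when $u>4$.

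Let $g^t$ be the density of $Y+Z$ given $T'=t$. Put $\pi_*=1-\varepsilon'$ and $\xi_t=\log(g^t/\sum_s\pi_sg^s)$. Then $\sum_t\pi_te^{\xi_t}=1$, so
$$I(T';Y+Z)=\int\sum_t\pi_t\big[g^t\xi_t-g^*(e^{\xi_t}-1)\big].$$
The term $t=*$ is nonpositive, and $\xi_j\le\lambda_j$. By joint convexity and translation invariance of $\mathcal D_\lambda$,
$$I(T';Y+Z)\le\sum_j\pi_j\mathcal D_{\lambda_j}(g^j\|g^*)\le\sum_j\pi_j\,\mathbb E\,\mathcal D_{\lambda_j}(z_{Y^{(j)}-X_c}\|z).\tag{13}$$

Consider first the indices with $\lambda_j\le L^2$. By (12) and Lemma 3, they contribute at most
$$\Big(1+\frac CL\Big)\frac f{\sigma^2R^2}\int\mathbb E(y-X_c)^2\,\nu(y)\,dy+C\varepsilon L^6f.$$
Applying (1) to $\min(p_X,p_Y)$ gives $\int|y|^\alpha\nu\le v-v_0(1-\varepsilon)^{\alpha+1}$. Hölder's inequality then gives $\int y^2\nu\le(1+C\varepsilon)\Delta$. Hence
$$\int\mathbb E(y-X_c)^2\,\nu\le\Big(1+\frac1L\Big)\int y^2\nu+(1+L)\varepsilon\,\mathbb EX_c^2\le\Big(1+\frac CL\Big)\Delta.$$

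By (12) and Lemma 1, the remaining indices contribute at most
$$Cf\sum_{\lambda_j>L^2}\pi_j\lambda_j(1+|j|)^2.$$
Let $\gamma=(\alpha-2)/(2\alpha+2)$. For these indices, $\lambda_j\pi_j^\gamma\le Ce^{-\gamma L^2/2}\le C\varepsilon$. Moreover, by Hölder's inequality,
$$\sum_j\pi_j^{1-\gamma}(1+|j|)^2\le\Big(\sum_j\pi_j(1+|j|)^\alpha\Big)^{1-\gamma}\Big(\sum_j(1+|j|)^{-\alpha-2}\Big)^\gamma\le C.$$
So they contribute at most $C\varepsilon f$. Combining these estimates with (11) and (13),
$$I(T;Y+Z)\le\Big(1+\frac CL\Big)\frac{\Delta f}{\sigma^2R^2}+C\varepsilon L^6f.$$
The last term is absorbed in the first, because $\varepsilon L^6R^2\le L^6\varepsilon^{1-1/\alpha}\le\Delta/L$. ∎

**Lemma 5.** *With $f_i$ as in (6) and $S_\theta$ as in Step 4,*
$$\int_{\theta_1}^{\theta_2}\sum_i\mathbb E\min\{\theta_1,f_i(S_\theta)\}\,d\theta\le\frac k2\log\frac{\theta_2}{\theta_1}+Ck.$$

*Proof.* Put $\Sigma_S=\zeta\mathbf I_k+\sum_{j\in S}\mathbf a_j\mathbf a_j^{\mathsf T}$. By (F3) and the Gaussian maximum entropy bound,
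$$\big|H(S)-\tfrac12\log\det\Sigma_S\big|\le Ck,\tag{14}$$
uniformly in $S$ and $\zeta$.

Let $B=S_{\theta_1}$ and $\ell_i=\mathbf a_i^{\mathsf T}\Sigma_{B\setminus i}^{-1}\mathbf a_i$. We bound these quantities by the leverage score argument of [14]. The Sherman–Morrison formula gives
$$\sum_{i\in B}\frac{\ell_i}{1+\ell_i}=\sum_{i\in B}\mathbf a_i^{\mathsf T}\Sigma_B^{-1}\mathbf a_i\le k.$$
Since $\ell_i$ is independent of $t_i$, taking expectations yields
$$\sum_i\mathbb E\min\{1,\ell_i\}\le2k/\theta_1.\tag{15}$$
In particular, the events $\{\ell_i>1\}$ contribute at most $2k$ to the integral in the lemma.

For the complementary events, define
$$S'_\theta=B\cup\{i\in S_\theta:\ell_i\le1\},\qquad g(\theta)=\mathbb EH(S'_\theta)\qquad(\theta\ge\theta_1).$$
Given $B$, the indices $i\notin B$ with $\ell_i\le1$ enter $S'_\theta$ independently, each with probability $(\theta-\theta_1)/(1-\theta_1)$. By (2),
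$$g'(\theta)=\frac1{1-\theta_1}\sum_i\mathbb E\big[\mathbf 1_{t_i>\theta_1}\mathbf 1_{\ell_i\le1}f_i(S'_\theta)\big]\ge\sum_i\mathbb E\big[\mathbf 1_{\ell_i\le1}f_i(S_\theta)\big].$$
The inequality holds because $S'_\theta\subseteq S_\theta$, and the pair $(\ell_i,f_i(S_\theta))$ is independent of $t_i$.

It remains to bound the increment of $g$. We use (14), the arithmetic–geometric mean inequality for the eigenvalues of $\Sigma_B^{-1}\Sigma_{S'_{\theta_2}}$, and Jensen's inequality:
$$g(\theta_2)-g(\theta_1)\le Ck+\frac k2\log\Big(1+\frac1k\,\mathbb E\sum_{i\in S'_{\theta_2}\setminus B}\ell_i\Big).$$
By (15), the expectation is at most $2k(\theta_2-\theta_1)/\theta_1$. The right side is therefore at most $Ck+\frac k2\log(2\theta_2/\theta_1)$, which proves the lemma. ∎
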